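# Which solution does the Levenberg-Marquardt method with Singular Scaling select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular scaling matrices are used in the Levenberg-Marquardt method to obtain smooth solutions of inverse problems. We compare the limit of the method with the smoothest nearby solution, under the completeness and error bound conditions of the existing local theory. For the damping parameter $\|F(x_k)\|^\delta$, $1\le\delta\le2$, and a starting point at distance $\varepsilon$ from the solution set, the two differ by $O(\varepsilon^{3-\delta})$, and this order is sharp. Thus the customary choice $\delta=2$ can miss the smoothest solution at first order. We give a two-phase variant that attains the best possible order. We then show that the selection is exact either for all weightings of the residual or for almost none, and we characterize the first case. For analytic problems, apart from one degenerate situation, it forces the scaled solution set to be an isoparametric submanifold, and every compact isoparametric submanifold occurs. Finally, we prove that the first-order error is typical in a heat conduction model.

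## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have Jacobian $J$, and consider the zero-residue least-squares problem

$$\min_{x\in\mathbb R^n}\tfrac12\|F(x)\|^2,\qquad X^*:=\{x\mid F(x)=0\}\neq\emptyset. \tag{1}$$

The Levenberg-Marquardt method with Singular Scaling (LMMSS) of Boos, Gonçalves and Bazán [3] is the iteration

$$(J_k^TJ_k+\lambda_kL^TL)d_k=-J_k^TF_k,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $F_k=F(x_k)$, $J_k=J(x_k)$, and $L^TL$ may be singular. For $\lambda_k=\|F_k\|^2$ and $\alpha_k=1$, they proved local quadratic convergence under a completeness condition and an error bound, extending [15]. For $L=I$ this rate holds for all $\lambda_k=\|F_k\|^\delta$ with $1\le\delta\le2$ [6]. Nonzero residues and noisy data are treated in [7, 8].

These theorems give convergence to some solution. The reason for choosing $L$ as a discrete derivative, however, is to obtain a smooth one. It is therefore natural to compare the limit $\hat x$ of (2) with the solution $\Pi(x_0)$ of

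$$\min\{\|L(z-x_0)\|\;:\;z\in X^*\}, \tag{3}$$

understood locally. We call $\|L(z-x_0)\|$ the *roughness* of $z$ and $\Pi(x_0)$ the *smoothest solution*. For a constant initial guess and a difference operator $L$, the roughness is $\|Lz\|$. If $F$ is affine, then $\hat x=\Pi(x_0)$. We ask how far apart the two points are in general, and for which nonlinear problems they coincide.

The closest earlier results are of three kinds.

- The Gauss-Newton method need not return the minimal-norm solution, and corrections that project onto the null space of $J_k$ are studied in [4, 13]. When $J$ has full row rank, the points with a common Gauss-Newton limit form a manifold orthogonal to $X^*$ [2, 16], so the discrepancy is of second order. The error bound, in contrast, allows the rank of $J$ to jump off $X^*$.
- In iterative regularization, the null-space condition $\mathcal N(J(\Pi(x_0)))\subset\mathcal N(J(x))$ for all nearby $x$ is the standard sufficient condition for convergence to the minimal-norm solution [10, 11].
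- For LMMSS with another damping rule, the monotonicity proved in [8] bounds the roughness of the limit by twice the optimal value. The cone condition assumed there forces $F$ to be affine along $\mathcal N(L)$.

We need no rank or cone condition. We find the sharp order of $\hat x-\Pi(x_0)$ for each $\delta\in[1,2]$, and its leading term for $\delta>1$. For singular $L^TL$ we show that no finite damping keeps the roughness within a constant factor of the optimum, whereas a simple modification makes the factor tend to one. We also replace the null-space condition by one that is necessary and sufficient for exactness under reweighting of the equations. To our knowledge, the sharp orders and the characterization are new even for $L=I$.

Section 2 collects the assumptions and defines $\Pi$. Section 3 contains the error estimates and the modified method, and Section 4 characterizes exact selection. Section 5 applies the results to conductivity identification, and Section 6 concludes.

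## 2 Preliminaries and auxiliary results

Norms are Euclidean, and $\mathcal N(A)$ and $\mathcal R(A)$ denote the null space and range of $A$. Since (2) and (3) involve only $L^TL$, we take $L\in\mathbb R^{p\times n}$ of rank $p$. No relation between $m$ and $n$ is required. We fix $x^*\in X^*$ and make the following assumptions throughout.

**Assumption 1** (Completeness). $\mathcal N(J(x^*))\cap\mathcal N(L)=\{0\}$.

**Assumption 2.** $F$ is twice continuously differentiable near $x^*$.

**Assumption 3** (Error bound). There is $c>0$ such that $c\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x$ near $x^*$.

These are local versions of the hypotheses of [3], with slightly more smoothness. Constants in $O(\cdot)$ are uniform near $x^*$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. A sequence that reaches $X^*$ is continued as a constant.

By continuity, there is $\gamma>0$ such that, for $x$ near $x^*$,

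$$\|J(x)d\|^2+\|Ld\|^2\ge\gamma\|d\|^2,\qquad\forall d\in\mathbb R^n. \tag{4}$$

Define

$$V_x=\mathcal N(J(x)),\qquad H_x=\{h\mid\langle Lh,Lw\rangle=0\ \text{ for all }w\in V_x\}.$$

Wherever completeness holds, $L$ is injective on $V_x$. Hence

$$\mathbb R^n=V_x\oplus H_x,\qquad\mathcal N(L)\subset H_x,\qquad\dim H_x=\operatorname{rank}J(x),\qquad LH_x=(LV_x)^\perp .$$

Taking the inner product of the linear system in (2) with $w\in V_{x_k}$ gives

$$d_k\in H_{x_k}\quad\text{for every }\lambda_k>0. \tag{5}$$

Put $r=\operatorname{rank}J(x^*)$ and $s=n-r$, so that $s\le p$. Let the columns of $Y\in\mathbb R^{m\times r}$ be an orthonormal basis of $\mathcal R(J(x^*))$. The next two lemmas are proved in the appendix. The first is known [1].

**Lemma 2.1.** *Near $x^*$, the set $X^*$ coincides with the $s$-dimensional submanifold $\{Y^TF=0\}$, and its tangent space at $z$ is $V_z$.*

Thus $J(z)$ has rank $r$ for $z\in X^*$ near $x^*$. The spaces $V_z$ and $H_z$, and the orthogonal projector $Q_z$ onto $\mathcal R(J(z))^\perp$, depend continuously on such $z$, and

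$$\|J(z)^TJ(z)v\|\asymp\|J(z)v\|\asymp\|v\|,\qquad v\in H_z. \tag{6}$$

**Lemma 2.2.** *Let $\mathcal B$ be a sufficiently small closed ball centered at $x^*$. For $x$ close enough to $x^*$, the function $z\mapsto\|L(z-x)\|$ has a unique minimizer $\Pi(x)$ on $X^*\cap\mathcal B$. Denote the minimum by $\rho(x)$. Then:*

*(a) $\Pi(x)$ is the only $z\in X^*\cap\mathcal B$ with $x-z\in H_z$;*

*(b) $\|x-\Pi(x)\|\asymp\operatorname{dist}(x,X^*)\asymp\|F(x)\|$;*

*(c) $\|L(z-x)\|^2-\rho(x)^2\asymp\|z-\Pi(x)\|^2$ for $z\in X^*\cap\mathcal B$.*

Note that $\Pi(x)$ and $\rho(x)$ depend only on $Lx$. If $L^TL$ is singular, $\rho(x)$ can vanish although $x\notin X^*$.

## 3 Local selection error

### 3.1 The sharp order

In this subsection $\alpha_k=1$ and $\lambda_k=\|F_k\|^\delta$, with $\delta\in[1,2]$ fixed. The following lemma splits the error after one step. It also shows that the line search of [3] accepts unit steps near $x^*$, so the results cover that algorithm too.

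**Lemma 3.1.** *Let $x\notin X^*$ be close to $x^*$, and put $z=\Pi(x)$, $h=x-z$, $\varepsilon=\|h\|$. Let $d$ be the LMMSS direction at $x$, let $g=F(x)+J(x)d$, and write*

$$x+d=z+v+w,\qquad v\in H_z,\quad w\in V_z .$$

*Then $d=O(\varepsilon)$, the vectors $v$, $g$ and $F(x+d)$ are $O(\varepsilon^2)$, and $w=O(\varepsilon^{3-\delta})$.*

*Proof.* By Lemma 2.2(b), the damping parameter satisfies $\lambda\asymp\varepsilon^\delta$. The direction $d$ minimizes $\|F(x)+J(x)d\|^2+\lambda\|Ld\|^2$. Comparing it with $-h$ gives

$$\|g\|^2+\lambda\|Ld\|^2\le\|F(x)-J(x)h\|^2+\lambda\|Lh\|^2=O(\varepsilon^4+\lambda\varepsilon^2)=O(\lambda\varepsilon^2).$$

So $Ld$, $g$ and $J(x)d=g-F(x)$ are $O(\varepsilon)$, and (4) gives $d=O(\varepsilon)$. Consequently

$$g=J(z)(h+d)+O(\varepsilon^2)=J(z)v+O(\varepsilon^2).$$

The linear system in (2) reads $J(x)^Tg+\lambda L^TLd=0$, whence

$$J(z)^Tg=O(\lambda\varepsilon+\varepsilon\|g\|). \tag{7}$$

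The right-hand side is $O(\varepsilon^2)$, so $J(z)^TJ(z)v=O(\varepsilon^2)$. By (6), $v=O(\varepsilon^2)$. It follows that $g=O(\varepsilon^2)$ and $F(x+d)=g+O(\|d\|^2)=O(\varepsilon^2)$.

Finally, $d-w=v-h\in H_z$. Testing the linear system with $w'\in V_z$ therefore gives

$$\langle J(x)w',g\rangle+\lambda\langle Lw,Lw'\rangle=0. \tag{8}$$

Take $w'=w$. We have $J(x)w=O(\varepsilon\|w\|)$, and $\|Lw\|^2\ge\gamma\|w\|^2$ by (4). Hence $w=O(\varepsilon^3/\lambda)$. ∎

The leading term is governed by the part of the second derivative that lies outside the range of the Jacobian,

$$B_z(a,b):=Q_zF''(z)(a,b).$$

**Theorem 3.2.** *Let $x_0\notin X^*$ be close to $x^*$, and put $z=\Pi(x_0)$, $h=x_0-z$, $\varepsilon=\|h\|$. Then LMMSS converges quadratically to a solution $\hat x$, and*

$$\|\hat x-\Pi(x_0)\|=O(\varepsilon^{3-\delta}). \tag{9}$$

*If $1<\delta\le2$, then $\hat x=\Pi(x_0)+\omega+o(\varepsilon^{3-\delta})$ as $x_0\to x^*$, where*

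$$\omega=\operatorname*{arg\,min}_{w\in V_z}\ \big\|B_z(h,w)-\tfrac12B_z(h,h)\big\|^2+\lambda_0\|Lw\|^2. \tag{10}$$

*Proof.* While $x_k$ is near $x^*$, Lemma 3.1 gives $\|d_k\|\le C\|F_k\|$ and $\|F_{k+1}\|\le C\|F_k\|^2$. If $x_0$ is close enough, induction shows that the residual is at least halved at each step and that the iterates stay within $2C\|F_0\|$ of $x_0$. So $x_k\to\hat x\in X^*$ with $\|x_k-\hat x\|\asymp\|F_k\|$, and the convergence is quadratic. In particular $\|\hat x-x_1\|=O(\varepsilon^2)$. In the notation of Lemma 3.1 for the first step,

$$\hat x=z+w+O(\varepsilon^2), \tag{11}$$

which proves (9).

Now let $\delta>1$. Taylor expansion at $z$, with $d=-h+w+v$, gives

$$g=J(z)v+F''(z)(h,w)-\tfrac12F''(z)(h,h)+o(\varepsilon^2).$$

Since $g=O(\varepsilon^2)$ and $\lambda_0=o(\varepsilon)$, equation (7) yields $J(z)^Tg=o(\varepsilon^2)$. Thus

$$g=Q_zg+o(\varepsilon^2)=B_z(h,w)-\tfrac12B_z(h,h)+o(\varepsilon^2).$$

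For $w'\in V_z$ we also have $J(x_0)w'=F''(z)(h,w')+o(\varepsilon)\|w'\|$. So (8) becomes

$$\big\langle B_z(h,w'),\,B_z(h,w)-\tfrac12B_z(h,h)\big\rangle+\lambda_0\langle Lw,Lw'\rangle=o(\varepsilon^3)\|w'\| .$$

The minimizer $\omega$ satisfies the same equation with right-hand side zero. Subtracting and taking $w'=w-\omega$, we get

$$\lambda_0\gamma\|w-\omega\|^2\le o(\varepsilon^3)\|w-\omega\|.$$

Hence $w-\omega=o(\varepsilon^{3-\delta})$, and (11) completes the proof. ∎

**Corollary 3.3.** *Let $1<\delta\le2$, and let $h\in H_{x^*}$ satisfy*

$$\langle B_{x^*}(h,w),B_{x^*}(h,h)\rangle\neq0\quad\text{for some }w\in V_{x^*}. \tag{12}$$

*For $x_0=x^*+th$ with $t$ small, we have $\Pi(x_0)=x^*$ and $\|\hat x-x^*\|\asymp|t|^{3-\delta}$.*

*Proof.* Lemma 2.2(a) gives $\Pi(x_0)=x^*$. The normal equations of (10) have a symmetric matrix whose eigenvalues are all $\asymp|t|^\delta$. By (12), their right-hand side is $t^3$ times a fixed nonzero vector. ∎

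For instance, take $F(a,b)=(a,\,ab-\kappa a^2)$, $x_0=(t,0)$ and $\delta=2$, with $L=I$ or $L=[\,0\ \ 1\,]$. Then (10) gives $\hat x=(0,-\kappa t/2)+o(t)$, while $\Pi(x_0)=0$.

This loss of accuracy is caused by the jump in rank. If the rank is constant, then $H_{x_0}$ is within $O(\varepsilon)$ of $H_z$, and (5) and (11) give an error $O(\varepsilon^2)$. Without that hypothesis, $\delta=1$ is the only exponent in $[1,2]$ that guarantees second order.

### 3.2 A method of optimal order

If $L$ is nonsingular, then $\varepsilon\asymp\rho(x_0)$, and (9) bounds the roughness of $\hat x$ by a multiple of the optimal value. For singular scaling, no choice of positive parameters ensures this.

**Example 3.4.** Let $F(a,b)=(a,\,ab-a^3)$, $L=[\,0\ \ 1\,]$ and $x^*=0$. Assumptions 1–3 hold, and $X^*=\{a=0\}$. Eliminating the first component of $d$ from the quadratic model gives

$$Ld=-\frac{2a^4}{a^2+\lambda\,\big(1+(b-3a^2)^2\big)}.$$

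For $x_0=(t,0)$ with $t\ne0$, we have $\rho(x_0)=0$. Yet $Lx_k\le Lx_1<0$ for all $k\geq1$, whatever the parameters $\lambda_k>0$ and $\alpha_k>0$ are.

The remedy is to begin with infinite damping, that is, with Gauss-Newton steps in $\mathcal N(L)$. Treating these components separately is familiar from the standard-form transformation [5] and from variable projection [9].

**Algorithm 1** (Two-phase LMMSS). Set $k=0$.

1. Compute $d_k^\infty=\arg\min\{\|F_k+J_kd\|:d\in\mathcal N(L)\}$.
2. If $\|F_k+J_kd_k^\infty\|\le\frac12\|F_k\|$, set $x_{k+1}=x_k+d_k^\infty$, increase $k$ by one, and return to Step 1.
3. Otherwise, continue from $x_k$ with iteration (2), using $\lambda_k=\|F_k\|$ and $\alpha_k=1$ from then on.

**Theorem 3.5.** *There is $C>0$ such that, for every $x_0$ close to $x^*$, Algorithm 1 converges to a solution $\hat x$ with*

$$\|\hat x-\Pi(x_0)\|\le C\rho(x_0)^2,\qquad\|L(\hat x-x_0)\|\le\big(1+C\rho(x_0)^2\big)\rho(x_0).$$

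*Moreover, $\|F_{k+1}\|\le C\|F_k\|^2$ for all but at most $C$ indices $k$.*

*Proof.* Put $z=\Pi(x_0)$ and $\rho=\rho(x_0)$. We have $\|J_kd_k^\infty\|\le\|F_k\|$, so (4) gives $d_k^\infty=O(\|F_k\|)$. A step accepted in Step 2 therefore satisfies

$$\|F_{k+1}\|\le\|F_k+J_kd_k^\infty\|+O(\|F_k\|^2)\le\tfrac34\|F_k\|. \tag{13}$$

Hence the iterates of the first phase stay near $x^*$. They satisfy $Lx_k=Lx_0$, so $\Pi(x_k)=z$.

For these iterates let $h_k=x_k-z$, and let $h_k^0$ be its orthogonal projection onto $\mathcal N(L)$. Then $\|h_k\|\asymp\|F_k\|$ and $\|h_k-h_k^0\|\asymp\|Lh_k\|=\rho$. It follows that

$$\rho=O(\|F_k\|),\qquad\|F_k+J_kd_k^\infty\|\le\|F_k-J_kh_k^0\|=O(\rho+\|F_k\|^2). \tag{14}$$

If the first phase never ends, then $F_k\to0$, so $x_k\to z$. If it ends at index $K$, the failed test and (14) give $\|F_K\|=O(\rho+\|F_K\|^2)$, and hence $\|F_K\|=O(\rho)$. Theorem 3.2 with $\delta=1$, started at $x_K$, then gives $\hat x-z=O(\rho^2)$. The bound on the roughness follows from Lemma 2.2(c).

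All steps of the second phase are quadratic. By (13) and (14), so are the steps of the first phase with $\|F_k\|^2\ge\rho$. After the first step with $\|F_k\|^2<\rho$, the residual is $O(\rho)$. Each further step of that phase reduces it by the factor $3/4$, while $\rho=O(\|F_k\|)$ remains true. Only boundedly many such steps can occur. ∎

The order $\rho(x_0)^2$ cannot be improved by any method built from these steps.

**Example 3.6.** Let $F(a,b_1,b_2)=(a,\,b_2/b_1)$, $Lx=(b_1,b_2)$, $x^*=(0,1,0)$ and $x_0=(0,1,\rho)$ with $\rho>0$. Then $\Pi(x_0)=x^*$ and $\rho(x_0)=\rho$. Here $LV_x$ is spanned by $Lx$, so a step in $H_{x_k}$ cannot decrease $\|Lx_k\|$. For all $\lambda_k\in(0,\infty]$ and all step sizes, we get

$$\|x_k-x^*\|\ge\sqrt{1+\rho^2}-1=\tfrac12\rho^2+O(\rho^4).$$

This also shows that (9) is sharp for $\delta=1$.

## 4 Exact selection

In this section $F$ is $C^\infty$ near $x^*$. Problem (3) does not depend on how the equations are weighted, but the iteration does. For a symmetric positive definite *weight* $W$, LMMSS applied to $W^{1/2}F$ has the direction $d=d(x,W)$ defined by

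$$J(x)^TW\big(F(x)+J(x)d\big)+\big(F(x)^TWF(x)\big)^{\delta/2}L^TLd=0. \tag{15}$$

Weighting preserves Assumptions 1–3, as well as $X^*$, $V_x$, $H_x$ and $\Pi$. We keep unit steps and fix $\delta\in[1,2]$.

**Definition 1.** LMMSS is *exact for $W$* if, with this weight, it converges to $\Pi(x_0)$ for every $x_0$ in some neighborhood of $x^*$.

The key fact is that reweighting reaches every direction allowed by (5).

**Lemma 4.1.** *Let $x$ be near $x^*$ and suppose that $F(x)\notin J(x)\mathcal N(L)$. Then the vectors $d(x,W)$, as $W$ ranges over all weights, span $H_x$.*

*Proof.* We omit the argument $x$. Let $S$ be the span, so that $S\subset H_x$ by (5). Put $\lambda=\|F\|^\delta$, $K=J^TJ+\lambda L^TL$ and $g=F+Jd(I)$. If $g=0$, then (15) gives $Ld(I)=0$ and hence $F\in J\mathcal N(L)$. So $g\ne0$.

Given $y\perp F$, define the symmetric matrix

$$Z=\frac{yy^T}{y^Tg}\quad\text{if }y^Tg\neq0,\qquad Z=\frac{yg^T+gy^T}{\|g\|^2}\quad\text{if }y^Tg=0 .$$

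Then $Zg=y$ and $F^TZF=0$. Thus the damping parameter is constant along $W=I+tZ$. Differentiating (15) at $t=0$ gives $K\dot d=-J^Ty$, so $K^{-1}J^Ty\in S$.

Also $K^{-1}J^TF=-d(I)\in S$. Therefore $S$ contains $K^{-1}\mathcal R(J^T)$, whose dimension is $\operatorname{rank}J=\dim H_x$. ∎

We recall some terminology [12]. A normal field $\xi$ on a submanifold $M\subset\mathbb R^p$ is *parallel* if its derivatives along $M$ are tangent to $M$. For small $\xi$, the set $\{\sigma+\xi(\sigma):\sigma\in M\}$ is then a *parallel submanifold*. The normal bundle is *flat* if every normal vector extends locally to a parallel field.

By Lemma 2.1 and (4), $L$ embeds a neighborhood of $x^*$ in $X^*$ onto an $s$-dimensional submanifold $M\subset\mathbb R^p$, with $T_{Lz}M=LV_z$. We call $M$ the *scaled solution set* and shrink it when convenient.

**Theorem 4.2.** *The following statements are equivalent.*

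*(a) LMMSS is exact for a set of weights of positive Lebesgue measure.*

*(b) LMMSS is exact for every weight.*

*(c) At each $x$ near $x^*$, either $LV_x=LV_{\Pi(x)}$ or $F(x)\in J(x)\mathcal N(L)$.*

*If $s<p$, they are also equivalent to each of the following.*

*(d) $LV_x=LV_{\Pi(x)}$ for all $x$ near $x^*$.*

*(e) Near $x^*$, the rank of $J$ is constant, $M$ has flat normal bundle, and $L$ maps each level set of $F$ onto a submanifold parallel to $M$.*

*Proof.* Clearly (b) implies (a), and (d) implies (c).

*(a) ⇒ (c).* Suppose that points $x^j\to x^*$ violate both alternatives, and put $z^j=\Pi(x^j)$. Then $H_{x^j}\ne H_{z^j}$, and for large $j$ we have $\dim H_{x^j}\ge r=\dim H_{z^j}$. So $H_{x^j}\not\subset H_{z^j}$. The map $W\mapsto d(x^j,W)$ is analytic on the connected open cone of weights. By Lemma 4.1, the set

$$\mathcal Z_j=\{W\mid d(x^j,W)\in H_{z^j}\}$$

is a proper analytic subset of that cone, and so it has measure zero.

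Let LMMSS be exact for $W$. For large $j$, both $x^j$ and $x^j+d(x^j,W)$ lie in the neighborhood of Definition 1, and they lead to the same limit. Hence $\Pi$ maps both to $z^j$, and Lemma 2.2(a) gives $W\in\mathcal Z_j$. All exact weights thus lie in a countable union of null sets, contradicting (a).

*(c) ⇒ (b).* Under the first alternative, $d(x,W)\in H_x=H_{\Pi(x)}$. Under the second, the quadratic model has minimum zero, so $d(x,W)\in\mathcal N(L)\subset H_{\Pi(x)}$. In both cases Lemma 2.2(a) shows that a step does not change $\Pi$. Hence $\|x_k-\Pi(x_0)\|=O(\|F_k\|)\to0$.

*(c) ⇒ (d), if $s<p$.* Let $P(x)$ be the orthogonal projector onto $(J(x)\mathcal N(L))^\perp$. It is smooth, because $J(x)$ is injective on $\mathcal N(L)$. The derivative of $x\mapsto P(x)F(x)$ at $x^*$ is $P(x^*)J(x^*)$, which is nonzero since $r=n-s>n-p=\dim\mathcal N(L)$. So near $x^*$ the points satisfying the second alternative lie in a hypersurface.

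The first alternative therefore holds on a dense set, and on that set the rank of $J$ is $r$. By lower semicontinuity, the rank is $r$ throughout a neighborhood of $x^*$, so $V_x$ is continuous there. The map $\Pi$ is continuous, being a unique minimizer over a compact set. This gives (d).

*(d) ⇔ (e).* Both statements imply that the rank is constant, so assume this. Put $\sigma(x)=L\Pi(x)$ and $\xi(x)=Lx-\sigma(x)$. Then $\sigma(x)$ is the point of $M$ nearest to $Lx$. In particular $\sigma$ is smooth and $\xi(x)$ is normal to $M$.

The derivative of $\sigma$ at $x^*$ equals $L$ on $V_{x^*}$. Hence $x\mapsto(Y^TF(x),\sigma(x))$ is a diffeomorphism from a neighborhood of $x^*$ onto a product of connected open subsets of $\mathbb R^r$ and $M$. Constant rank gives $\mathcal N(Y^TJ(x))=V_x$, so the level sets of $F$ in this neighborhood are those of $Y^TF$. Each of them is therefore parametrized by $\sigma\in M$ and defines a normal field $\xi(\sigma)$. Along it,

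$$LV_x=\{\zeta+\partial_\zeta\xi\mid\zeta\in T_\sigma M\},\qquad LV_{\Pi(x)}=T_\sigma M .$$

Both spaces have dimension $s$, so (d) holds if and only if all these fields are parallel. Since $L$ is onto, every small normal vector equals $\xi(x)$ for some $x$ near $x^*$. So in that case the normal bundle is flat. ∎

Two features of the statement cannot be dropped.

First, a single weight imposes no restriction on $M$. Let $\pi$ be the nearest-point projection onto any smooth submanifold, and take $L=I$ and $F(x)=x-\pi(x)$. Then $J$ is symmetric and $JF=F$, so $d=-F/(1+\lambda)$ and the method is exact for $W=I$.

Second, the case $s=p$ is different. The problem $F(a,b)=(a,ab)$ with $L=[\,0\ \ 1\,]$ satisfies (c), although its rank is not constant.

We now assume completeness at every point, as in [3]. For analytic problems this makes the local condition rigid. A connected submanifold with flat normal bundle is *isoparametric* if, for each parallel normal field $\xi$, the eigenvalues of the shape operator $\zeta\mapsto-\partial_\zeta\xi$ are constant. We use the following theorem of Terng [14] (see also [12]): a compact connected isoparametric submanifold of $\mathbb R^p$ of codimension $\ell$ is a regular level set $\mathcal I^{-1}(0)$ of a polynomial map $\mathcal I:\mathbb R^p\to\mathbb R^\ell$ that is constant on its parallel submanifolds.

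**Theorem 4.3.** *Let $F$ be real analytic on $\mathbb R^n$, let $\mathcal N(J(x))\cap\mathcal N(L)=\{0\}$ for all $x$, and let $s<p$.*

*(i) If the statements of Theorem 4.2 hold, then $M$ is isoparametric.*

*(ii) If $J$ has constant rank on $\mathbb R^n$, they hold if and only if $L\mathcal N(J(x))$ is independent of $x$.*

*Conversely, every compact connected isoparametric submanifold of $\mathbb R^p$ equals $LX^*$ for a polynomial $F$ that satisfies these hypotheses and the statements of Theorem 4.2 at every solution.*

*Proof.* After a linear change of variables, $x=(u,y)\in\mathbb R^{n-p}\times\mathbb R^p$ and $Lx=y$. Completeness then says that the partial Jacobian $F_u$ is injective everywhere.

For the converse, take $F(u,y)=(u,\mathcal I(y))$. Its Jacobian has full row rank on $X^*$, so the error bound holds, and (e) follows from Terng's theorem.

Assume now (d) and (e). By analyticity, $\operatorname{rank}J\le r$ on $\mathbb R^n$. So the set where the rank equals $r$ is open, and on it the orthogonal projector $T(x)$ onto $LV_x$ is analytic. Shrink $M$ so that it is connected and carries an analytic parallel orthonormal normal frame $\nu(\sigma)\in\mathbb R^{p\times(p-s)}$. For $\eta\in\mathbb R^{p-s}$ and $\zeta\in T_\sigma M$, put

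$$E(\sigma,\eta)=\sigma+\nu(\sigma)\eta,\qquad S_{\sigma,\eta}\zeta=-(\partial_\zeta\nu)\eta .$$

The shape operator $S_{\sigma,\eta}$ is symmetric and depends linearly on $\eta$.

Fix any $z_0=(u_0,\sigma_0)\in X^*$ near $x^*$, and define

$$G(a,\eta)=F(a,E(\sigma_0,\eta)),\qquad\Sigma=\{\eta\mid\operatorname{rank}G'(u_0,\eta)<r\}.$$

The map $G$ is the restriction of $F$ to $z_0+H_{z_0}$, so $0\notin\Sigma$. Being an analytic set, $\Sigma$ meets each line through $0$ in a discrete set.

*Step 1: continuation of the level sets.* Fix $R>0$, and consider the equation

$$F_u(u_0,E(\sigma_0,\eta))^T\big[F(u,E(\sigma,\eta))-G(a,\eta)\big]=0$$

in the unknown $u$. (If $p=n$, there is nothing to solve.) For $(a,\sigma)=(u_0,\sigma_0)$ and any $\eta$, it has the solution $u_0$, where its derivative $F_u^TF_u$ is invertible.

By the implicit function theorem and the compactness of $\{\|\eta\|\le R\}$, there is a connected neighborhood $\mathcal O$ of $(u_0,\sigma_0)$ such that the equation has a unique solution $u$ near $u_0$ for all $(a,\sigma,\eta)$ in $\mathcal D=\mathcal O\times\{\|\eta\|<R\}$. This solution is analytic. Put $X(a,\sigma,\eta)=(u,E(\sigma,\eta))$.

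Let $(a,\sigma,\eta)$ be close to $(u_0,\sigma_0,0)$. By (e), the level set through $(a,E(\sigma_0,\eta))$ contains a point near $z_0$ whose image under $L$ is $E(\sigma,\eta)$. By uniqueness, this point is $X$. Moreover $\nu(\sigma)^TLV_X=0$ by (d). Hence

$$F(X)=G(a,\eta),\qquad\operatorname{rank}\begin{bmatrix}J(X)\\ \nu(\sigma)^TL\end{bmatrix}\le r. \tag{16}$$

Both relations express the vanishing of analytic functions, so they hold on all of $\mathcal D$.

*Step 2: if $\eta\notin\Sigma$, $\|\eta\|<R$ and $(u_0,\sigma)\in\mathcal O$, then $1$ is not an eigenvalue of $S_{\sigma,\eta}$.* Take $a=u_0$. Differentiating the first relation of (16) in $(a,\eta)$ shows that $J(X)$ has rank $r$. The second relation then gives $LV_X\subset T_\sigma M$. By completeness both spaces have dimension $s$, so they are equal. In particular,

$$T(X)\,\nu(\sigma)\eta=0\quad\text{identically in }\sigma. \tag{17}$$

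Suppose $S_{\sigma,\eta}\zeta=\zeta$. Then $L\,\partial_\zeta X=\zeta-S_{\sigma,\eta}\zeta=0$. Also $J(X)\,\partial_\zeta X=0$ by (16). Completeness gives $\partial_\zeta X=0$. Differentiating (17) along $\zeta$ now yields

$$0=T(X)(\partial_\zeta\nu)\eta=-T(X)\zeta=-\zeta .$$

*Step 3: conclusion.* Fix a unit vector $\eta$, and let $\kappa(\sigma)$ be the $i$-th largest eigenvalue of $S_{\sigma,\eta}$. This is a continuous function of $\sigma$. If $\kappa(\sigma_0)\ne0$, choose $R>1/|\kappa(\sigma_0)|$. By Step 2, $\eta/\kappa(\sigma)\in\Sigma$ for all $\sigma$ near $\sigma_0$. Since $\Sigma\cap\mathbb R\eta$ is discrete, $\kappa$ is constant near $\sigma_0$.

The point $\sigma_0$ was arbitrary, so the set where $\kappa$ takes a given nonzero value is open and closed in $M$. Thus $\kappa$ is constant, which proves (i).

If the rank is $r$ on all of $\mathbb R^n$, Step 2 does not need the hypothesis $\eta\notin\Sigma$. Then all shape operators vanish, and $T_\sigma M$ is constant. By (d), $T(x)$ is constant near $x^*$, and by analyticity it is constant on $\mathbb R^n$. The reverse implication in (ii) is immediate from (d). ∎

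For nonsingular $L$, part (ii) says that the classical null-space condition is necessary as well as sufficient in this class of problems. For singular scaling, only the image of the null space under $L$ has to stay fixed.

Part (i) is very restrictive. Isoparametric curves are pieces of lines and circles, and isoparametric hypersurfaces are pieces of hyperplanes, spheres and spherical cylinders [12]. If $M$ is an arc of a parabola, for example, then every system satisfying the hypotheses of Theorem 4.3 is inexact for almost every weight.

## 5 Application to conductivity identification in a heat conduction problem

In the orthotropic example of [3], the true temperature has the form $e^{-t}u_0$ and is measured on the whole mesh at several times. We show, in a finite-difference model, that data of this form typically produce the error of Corollary 3.3.

Take a rectangular grid with at least two nodes in each direction and $n$ edges. Let $D$ be its signed edge-node incidence matrix, and let $x\in\mathbb R^n$ hold the edge conductivities. The nodal temperatures satisfy

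$$U'=A(x)U+f(t),\qquad U(0)=U_0,\qquad A(x)=-D^T\operatorname{diag}(x)D .$$

Suppose that the true conductivity $x^*$ produces $U(t)=e^{-t}U_0$, that is, $f(t)=-e^{-t}(I+A(x^*))U_0$. All temperatures are measured at the times $t_j=j\tau$, $j=1,\dots,N$, with $N\ge2$.

The function $e^tU-U_0$ vanishes at $t=0$ and solves a linear equation with matrix $I+A(x)$ and constant source $A(x-x^*)U_0$. So the $j$-th block of the residual is

$$F^{(j)}(x)=R_j(x)\,G\,(x-x^*),\qquad R_j(x)=e^{-t_j}\int_0^{t_j}e^{\theta(I+A(x))}\,d\theta,\qquad Gh:=A(h)U_0 .$$

Each $R_j(x)$ is symmetric positive definite. Hence $X^*=x^*+\mathcal N(G)$, $V_{x^*}=\mathcal N(G)$, and Assumptions 2 and 3 hold.

Let $\mathbf 1$ be the vector of ones, and let $L$ satisfy $L\mathbf 1=0$ and Assumption 1. That assumption is automatic if $\mathcal N(L)=\operatorname{span}\{\mathbf 1\}$ and $U_0$ is not constant. We start from $x_0=x^*+\beta\mathbf 1$, so the initial guess is wrong only by a constant. Then $\Pi(x_0)=x^*$ and $\rho(x_0)=0$.

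**Proposition 5.1.** *For almost every $U_0$ and all $\tau>0$ outside a discrete set, LMMSS with $\lambda_k=\|F_k\|^2$ converges, for small $\beta$, to a conductivity $\hat x$ with $\|\hat x-x^*\|\asymp|\beta|$. With $\lambda_k=\|F_k\|$ the error is $O(\beta^2)$, and Algorithm 1 converges to $x^*$.*

*Proof.* The last two claims follow from Theorems 3.2 and 3.5. For the first, we verify (12) with $h=\mathbf 1$.

For almost every $U_0$, no entry of $DU_0$ vanishes, and then $\mathcal R(G)=\mathcal R(D^T)$. Let $\chi$ be the signed indicator of the four edges around a grid cell, so that $D^T\chi=0$. Put $w_i=\chi_i/(DU_0)_i$. Then $Gw=0$.

Let $\Delta=D^TD$. As $\tau\to0$, we have $R_j=t_jI+O(\tau^2)$, and the derivative of $R_j$ in a direction $a$ is $\frac12t_j^2A(a)+O(\tau^3)$. Since $G\mathbf 1=-\Delta U_0$, the $j$-th blocks of $F''(x^*)(\mathbf 1,w)$ and $F''(x^*)(\mathbf 1,\mathbf 1)$ are, respectively,

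$$\tfrac12j^2\tau^2D^T\operatorname{diag}(w)D\Delta U_0+O(\tau^3)\qquad\text{and}\qquad j^2\tau^2\Delta^2U_0+O(\tau^3).$$

The matrix $J(x^*)/\tau$ tends to the matrix with blocks $jG$, which has the same rank. So $Q_{x^*}$ tends to the projector onto the orthogonal complement of $\{(jy)_j\mid y\in\mathcal R(D^T)\}$. For $y\in\mathcal R(D^T)$, this projector maps $(j^2y)_j$ to $(b_jy)_j$, where $b$ is the component of $(j^2)_j$ orthogonal to $(j)_j$. We have $b\neq0$ because $N\ge2$. Therefore

$$\langle B_{x^*}(\mathbf 1,w),B_{x^*}(\mathbf 1,\mathbf 1)\rangle=\tfrac12\|b\|^2\,\Gamma(U_0)\,\tau^4+o(\tau^4), \tag{18}$$

where

$$\Gamma(U)=\sum_i\chi_i\,\frac{(D\Delta U)_i\,(D\Delta^2U)_i}{(DU)_i}.$$

The left-hand side of (18) is analytic in $\tau>0$. It thus suffices to show that the rational function $\Gamma$ is not identically zero.

Fix an edge $i$ with $\chi_i\ne0$, and let $\varphi^T$ be the $i$-th row of $D$. One endpoint of this edge has another neighbor, which is not adjacent to the second endpoint. At that neighbor $\varphi$ vanishes and $\Delta\varphi$ does not. So $\varphi$ is not an eigenvector of $\Delta$. Since $\Delta$ is positive semidefinite, $\varphi$ is not an eigenvector of $\Delta^2$ either.

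It follows that none of the linear forms $(D\Delta U)_i$, $(D\Delta^2U)_i$ and $(DU)_{i'}$, $i'\ne i$, vanishes identically on the hyperplane $(DU)_i=0$. Hence $\Gamma$ is unbounded near a generic point of that hyperplane. ∎

In particular, with a homogeneous material, a constant initial guess and exact data, the damping $\|F_k\|^2$ typically returns an inhomogeneous conductivity whose error is proportional to the initial error.

## 6 Conclusion

Under completeness and an error bound, the exponents $\delta\in[1,2]$ all give quadratic convergence, but they select different solutions. The distance from the limit to the smoothest solution has sharp order $\varepsilon^{3-\delta}$. Fitting the components in $\mathcal N(L)$ first and then using $\delta=1$ reduces this distance to the order of the square of the optimal roughness, which is best possible for steps of this form. Exact selection that survives reweighting is exceptional, and Theorems 4.2 and 4.3 describe when it occurs.

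Our results concern exact data and starting points near a solution. They do not cover the iterate returned by the discrepancy principle for noisy data, which is the natural next case to examine.

## A Proofs of the auxiliary lemmas

*Proof of Lemma 2.1.* The map $Y^TF$ is a submersion near $x^*$. Its zero set $\mathcal M$ is therefore a submanifold of dimension $s$, and it contains all solutions near $x^*$.

Suppose that $x^j\in\mathcal M\setminus X^*$ and $x^j\to x^*$. Let $\bar x^j$ be a solution nearest to $x^j$. Then

$$F(x^j)=J(x^*)(x^j-\bar x^j)+o(\|x^j-\bar x^j\|).$$

The projector $I-YY^T$ fixes the left-hand side and annihilates the first term on the right. So $F(x^j)=o(\operatorname{dist}(x^j,X^*))$, contradicting Assumption 3. Hence $\mathcal M=X^*$ near $x^*$.

Since $F$ vanishes on $\mathcal M$, we have $T_z\mathcal M\subset V_z\subset\mathcal N(Y^TJ(z))=T_z\mathcal M$. ∎

*Proof of Lemma 2.2.* For $z,z'\in X^*\cap\mathcal B$, Taylor's formula gives $J(z)(z'-z)=O(\|z'-z\|^2)$. By (6), the component $v$ of $z'-z$ in $H_z$ is $O(\|z'-z\|^2)$. By (4), if $\mathcal B$ is small,

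$$\|L(z'-z)\|\asymp\|z'-z\|. \tag{19}$$

If $x\in\mathcal B$ and $x-z\in H_z$, it follows that, for small $\mathcal B$,

$$\|L(z'-x)\|^2-\|L(z-x)\|^2=\|L(z'-z)\|^2-2\langle L(x-z),Lv\rangle\asymp\|z'-z\|^2. \tag{20}$$

So any such $z$ is the unique minimizer.

Conversely, a minimizer $z$ exists by compactness. Let $\bar x$ be a solution nearest to $x$. For $x$ close to $x^*$ it lies in $\mathcal B$, so $\|L(z-\bar x)\|\le2\|L(x-\bar x)\|$. By (19), $\|z-x\|=O(\operatorname{dist}(x,X^*))$. Hence $z$ is interior to $\mathcal B$, and first-order optimality on the manifold $X^*$ gives $x-z\in H_z$.

This proves (a) and the first relation in (b). The second relation in (b) follows from Assumption 3 and the local Lipschitz continuity of $F$. Part (c) is (20). ∎
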